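\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathbf g}

\title{Non-convergence to global minimizers in the overparameterized regime:
stochastic gradient descent and Adam can fail for deep ReLU networks of polynomial width,
and shallow networks need nearly linear width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
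\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) methods are known to miss the optimal empirical risk of a ReLU network with high probability when the network cannot interpolate the data. This leaves open whether SGD always comes close to the optimum, and whether the obstruction disappears once there are many more parameters than samples. We answer both questions negatively for $n$ orthonormal inputs, on which networks of width two without biases can fit arbitrary labels. First, consider any fixed depth, any diverging width up to a small power of $n$, and a Gaussian initialization of variance at most $1/n$. We give labels for which SGD, momentum SGD, RMSprop, and Adam with small learning rates, with high probability, never bring the risk below $1-o(1)$ times the risk of the zero function. Second, for one hidden layer at the standard neural tangent scale, we determine the width required for worst-case labels up to logarithmic factors. SGD fails with high probability at every width between $(\log n)^4$ and $n/(\log n)^7$, whereas gradient descent succeeds when the width is much larger than $n$. In both results the training process itself switches off every neuron of the first hidden layer on some of the samples.
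\end{abstract}

\tableofcontents

\section{Introduction}

Do, Hannibal, and Jentzen \cite{DHJ} proved that a large class of stochastic gradient descent (SGD) methods misses the optimal empirical risk of deep networks with the rectified linear unit (ReLU) activation with high probability. They assume that the optimal risk is strictly positive, and they show that a few neurons which are inactive from the start then make the optimum unreachable. Their argument does not bound the size of the miss. They suggest that the success of SGD may be explained by convergence to risk levels close to the optimal one.

Networks in practice are often large enough to interpolate their data, and for such networks the argument of \cite{DHJ} gives no information. The positive results in this regime, which are reviewed below, need a width that is at least about the number of samples. It has been conjectured that it is enough for the number of \emph{parameters} to exceed the number of samples; see the discussion in \cite[Section~1.2]{Raz}. Two questions result. Does SGD always come close to the optimal risk? How wide must a network be for SGD to reach it?

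We study both questions for orthonormal inputs, so that no failure can be attributed to the conditioning of the data. As in \cite[Theorem~1.1]{DHJ}, all weights are trained and are initialized as independent Gaussians with a common variance. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma(z)=\max\{z,0\}$, applied entrywise.

\begin{setting}\label{set}
Let $L,m,n\in\N$, $s>0$, $y\in[-1,1]^n$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. For $\theta=(W_1,\dots,W_{L+1})$ with $W_1\in\R^{m\times n}$, $W_2,\dots,W_L\in\R^{m\times m}$, $W_{L+1}\in\R^{1\times m}$ let
\[
f_i(\theta)=W_{L+1}\sigma\bigl(W_L\cdots\sigma(W_1e_i)\bigr),\qquad
\cL(\theta)=\frac1n\sum_{i=1}^n(f_i(\theta)-y_i)^2,
\]
and let $\nabla f_i$ be computed by backpropagation with $\sigma'(0)=0$. Let $\Theta_0$ have independent $N(0,s^2)$ entries. Let $B_0,B_1,\ldots$ be non-empty random subsets of $\{1,\dots,n\}$ such that almost surely
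\begin{equation}\label{balanced}
\lim_{N\to\infty}\frac1N\sum_{k<N}\frac{\one\{i\in B_k\}}{\#B_k}=\frac1n\qquad\text{for all }i.
\end{equation}
Let $\beta\in[0,1)$, $K\ge0$, $v_{-1}=0$, and for every learning rate $\gamma>0$ let
\[
g_k=\frac2{\#B_k}\sum_{i\in B_k}(f_i(\Theta_k)-y_i)\nabla f_i(\Theta_k),\quad
v_k=\beta v_{k-1}+(1-\beta)g_k,\quad
\Theta_{k+1}=\Theta_k-\gamma P_kv_k,
\]
where the $P_k$ are random diagonal matrices with positive diagonal entries which satisfy
\begin{equation}\label{precond}
\|P_k-I\|\le K\bigl(\beta^{k+1}+\max\nolimits_{j\le k}|g_j|_\infty\bigr).
\end{equation}
\end{setting}

Condition \eqref{balanced} holds for full batches, for independent uniform mini-batches, and for random reshuffling. The case $K=0$ is SGD with or without momentum. RMSprop, Adam, Adamax, and AMSGrad with constant hyperparameters satisfy \eqref{precond} after a rescaling of $\gamma$. For instance, Adam with regularization parameter $\epsilon_0$ and learning rate $\epsilon_0\gamma$ has diagonal entries $(1-\beta^{k+1})^{-1}(1+\sqrt{u_k}/\epsilon_0)^{-1}$, where $u_k$ is an average of past squared gradient entries.

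If $m\ge2$, then $\min\cL=0$ for all labels: one neuron in each layer carries the positive part of $y$ and another carries the negative part. In all asymptotic statements $L,\beta,K$ are fixed, while everything else may depend on $n$. We say that an event holds \emph{with high probability for small learning rates} if
\[
\lim_{n\to\infty}\,\liminf_{\gamma\searrow0}\,\P(\text{event})=1.
\]

\begin{theorem}[Deep networks]\label{thm:deep}
For every $L\in\N$ there exists $c>0$ with the following property. Assume Setting~\ref{set} with $m\to\infty$, $m\le n^c$, and $s\le n^{-1/2}$. Let $y_i=-1$ for $i\le\lceil n^{2/3}\rceil$ and $y_i=n^{-1/4}$ otherwise. Then, with high probability for small learning rates,
\[
\inf_{k\in\N_0}\cL(\Theta_k)\ \ge\ (1-2n^{-1/6})\,\cL(0),\qquad\text{although}\qquad\min_\theta\cL(\theta)=0.
\]
\end{theorem}

However long it is trained, the network is thus asymptotically no better than the zero function. For $K=0$, multiplying the labels by a factor larger than one is equivalent to decreasing $s$ and rescaling $\gamma$. The labels may then be normalized to have mean square one, and the gap to the optimal risk becomes $1-o(1)$.

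Our second theorem concerns one hidden layer and $s=m^{-1/4}$. This is the scale at which the initial outputs have order one, and it is equivalent to the usual neural tangent parameterization with both layers trained.

\begin{theorem}[The width threshold at the standard scale]\label{thm:sharp}
Assume Setting~\ref{set} with $L=1$, $K=0$, and $s=m^{-1/4}$.
\begin{enumerate}[(i)]
\item Let $(\log n)^4\le m\le n/(\log n)^7$, $y_1=-1$, and $y_i=(\log n)^{-3}$ for $i\ge2$. Then, with high probability for small learning rates, $f_1(\Theta_k)=0$ for all large $k$. In particular, $\liminf_{k\to\infty}\cL(\Theta_k)\ge1/n$.
\item Let $m/n\to\infty$, let the labels be arbitrary, and consider gradient descent ($\beta=0$, full batches). Then, with high probability for small learning rates, $\Theta_k$ converges to a zero of $\cL$.
\end{enumerate}
\end{theorem}

Item (i) is the new assertion. Item (ii) follows from a standard argument and shows that the range of widths in (i) is optimal up to a logarithmic factor. The value $1/n$ in (i) is asymptotically the variance of the labels, so the trained network does essentially no better than a constant.

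Both failures arise in the same way. Each sample owns one column of $W_1$, and these columns move slowly, whereas the layers shared by all samples move quickly. The positive labels turn the shared layers into a function that is positive on all nonzero activation vectors. A sample with a negative label can then lower its output only by lowering its own activations, and it does so until all of them vanish. In Theorem~\ref{thm:deep} the positivity comes from the growth of the weights. In Theorem~\ref{thm:sharp} there is no such growth. Instead, the output layer forgets its initialization, and we must show that every one of its $m$ entries becomes and stays positive.

Our networks have no biases, we use exact orthogonality, and we do not quantify how small the learning rate must be. Adaptive methods are covered by Theorem~\ref{thm:deep} because the gradients are small compared with the fixed regularization parameter until the samples have been lost. We do not determine the threshold for deep networks at the standard scale or for random inputs.

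\subsection{Literature review}

Non-convergence caused by neurons that are inactive at initialization is studied in \cite{CJR,JR,DHJ,DJR}. With our inputs, a neuron of the first hidden layer is initially inactive on all samples with probability $2^{-n}$, so this mechanism plays no role.

Convergence to zero risk for wide ReLU networks is proved, for example, in \cite{DZPS,OS,ALS,ZG,Ngu}. For one hidden layer, random inputs, and adversarial labels, Razborov \cite{Raz} reaches widths that are linear in the number of samples up to logarithmic factors, under conditions on the dimension and the learning rates. His experiments suggest that much smaller widths may suffice. Theorem~\ref{thm:sharp} shows that they do not suffice for orthonormal inputs. Lower bounds on the width in terms of a separation margin are given in \cite{MOSW}. We are not aware of an earlier polynomial lower bound on the width for inputs with a well-conditioned Gram matrix.

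Failures at arbitrarily large width are known for one hidden layer and linearly dependent inputs. Holzm\"uller and Steinwart \cite{HS} treat initializations with zero biases, and Boursier and Flammarion \cite{BF} treat small initializations. For orthogonal inputs the known results point in the opposite direction. Convergence from small balanced initializations is proved in \cite{BPF}. Dana, Pillaud-Vivien, and Bach \cite{DPB} and Town et al.\ \cite{TBLEL} show that a width of order $\log n$ suffices if every output weight is initially at least as large in absolute value as the norm of the incoming weights. The authors of \cite{DPB} give a low-probability failure without this assumption and remark that the assumption may not be necessary. Our results show that under independent Gaussian initialization the required width jumps from logarithmic to nearly linear.

Several of our tools come from earlier work. The permanence of non-positive preactivations for orthogonal inputs is used in \cite{BPF,TBLEL}. Small initializations lead to gradient ascent on a correlation function \cite{MBG,KH}, and the monotonicity of normalized quantities in homogeneous networks goes back to \cite{LL}. A fast output layer is studied in \cite{MB}, where it is produced by unequal learning rates.

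\subsection{Structure of this work}

Section~\ref{sec:limit} shows that samples die permanently and reduces the analysis to a differential inclusion on a bounded time interval. Section~\ref{sec:deep} proves Theorem~\ref{thm:deep}. It starts with a simpler result for one hidden layer, Proposition~\ref{prop:pm}, which allows labels $\pm1$ and any subexponential width. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}.

\section{Dead samples and small learning rates}\label{sec:limit}

We assume Setting~\ref{set} from now on. Lemma~\ref{lem:dead} converts information about a bounded time interval into information about all times. Lemma~\ref{lem:limit} is a version of the usual passage to a differential inclusion; cf.\ \cite{BHS,BP}.

\subsection{Permanence of dead samples}

We call sample $i$ \emph{dead} if $W_1e_i\le0$ entrywise, and \emph{alive} otherwise. A dead sample has output zero.

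\begin{lemma}\label{lem:dead}
If an entry of $W_1$ is non-positive at some step, then it is non-positive at all later steps.
\end{lemma}

\begin{proof}
The entry $(W_1)_{ji}$ affects only $f_i$, and the corresponding entry of $g_k$ vanishes whenever $(W_1)_{ji}\le0$. Let $k$ be the first step at which $(W_1)_{ji}\le0$. The corresponding entry of $v_{k-1}$ is zero if $k=0$. Otherwise it is positive, because $(W_1)_{ji}$ has just decreased. By induction, this entry of the momentum is multiplied by $\beta$ in each later step, and $(W_1)_{ji}$ never increases again.
\end{proof}

\subsection{Limit curves}

Let $\cD_i(\theta)$ be the convex hull of the vectors obtained by backpropagation for $f_i$ when $\sigma'(0)$ is chosen in $\{0,1\}$ separately for each neuron. The map $\cD_i$ is locally bounded and has a closed graph, since a choice of derivatives that is admissible at points close to $\theta$ is admissible at $\theta$. For a fixed choice, $f_i$ is linear in each $W_l$. Hence the $W_l$-component $\xi^{(l)}$ of any $\xi\in\cD_i(\theta)$ satisfies
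\begin{equation}\label{euler}
\langle\xi^{(l)},W_l\rangle=f_i(\theta).
\end{equation}
Along a locally Lipschitz curve $\theta(t)$ we have, for almost every $t$,
\begin{equation}\label{chain}
\tfrac{d}{dt}f_i(\theta(t))=\langle\xi,\theta'(t)\rangle\qquad\text{for all }\xi\in\cD_i(\theta(t)).
\end{equation}
This follows by induction over the layers, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

For a coordinate $p$ of the parameter space put
\[
\Lambda_{i,p}(\theta)=2|f_i(\theta)-y_i|\max_{\xi\in\cD_i(\theta)}|\xi_p|.
\]

\begin{lemma}\label{lem:limit}
Fix an outcome for which \eqref{balanced} holds. Every sequence of learning rates tending to zero has a subsequence along which $t\mapsto\Theta_{\lfloor t/\gamma\rfloor}$ converges locally uniformly to a locally Lipschitz curve $\theta$ on an interval $[0,T_*)$. Either $T_*=\infty$ or the curve is unbounded. For almost every $t$,
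\begin{equation}\label{limit}
\theta'=\frac2n\sum_{i=1}^n(y_i-f_i(\theta))\,G_i+\mathcal E,
\end{equation}
where the following statements hold.
\begin{enumerate}[(i)]
\item $G_i(t)\in\cD_i(\theta(t))$.
\item Let $w$ be a fixed vector and $\varphi$ a continuous function. If $\langle\nabla f_i(\Theta_{\lfloor t/\gamma\rfloor}),w\rangle\ge\varphi(t)$ on a time interval for all small $\gamma$ in the subsequence, then $\langle G_i,w\rangle\ge\varphi$ almost everywhere on that interval.
\item $|\mathcal E_p(t)|\le K\bigl[\sup_{u\le t}\max_{i,p'}\Lambda_{i,p'}(\theta(u))\bigr]\,\frac1n\sum_i\Lambda_{i,p}(\theta(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
As long as the iterates stay in a bounded set, $g_k$, $v_k$, and $P_k$ are bounded. The Arzel\`a--Ascoli theorem and a diagonal argument give the curve.

Consider all sequences as step functions of $t=\gamma k$. By \eqref{balanced}, the nonnegative weights $\pi_{k,i}=\one\{i\in B_k\}/\#B_k$ converge weak-$*$ to $1/n$. Along a further subsequence, $\pi_{k,i}\nabla f_i(\Theta_k)$ and $-(P_k-I)v_k$ have weak-$*$ limits, which we call $G_i/n$ and $\mathcal E$. Since $g_k-v_k=\frac{\beta}{1-\beta}(v_k-v_{k-1})$, the sums of $g_k$ and of $v_k$ over any range of steps differ by a bounded amount. This proves \eqref{limit}.

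Multiplying the hypothesis of (ii) by $\pi_{k,i}$ and passing to the limit proves (ii). The support function of $\cD_i(\theta)$ is upper semicontinuous in $\theta$. Applying (ii) on short intervals and for a countable dense set of vectors $w$ therefore gives (i). Finally, over any range of steps, $\sum_k|v_{k,p}|$ exceeds $\sum_k|g_{k,p}|$ by at most a bounded amount, and $|g_{k,p}|\le\sum_i\pi_{k,i}\Lambda_{i,p}(\Theta_k)$. Together with \eqref{precond} and the upper semicontinuity of $\Lambda_{i,p}$, this gives (iii).
\end{proof}

We call these curves \emph{limit curves}. By (i) and (iii), an entry of $W_1$ has derivative zero while it is negative. It therefore never falls below the minimum of zero and its initial value.

We use Lemma~\ref{lem:limit} as follows. We fix $\Theta_0$ in a set of probability $1-o(1)$ and show that the desired event cannot fail along any sequence $\gamma\to0$. By Fatou's lemma, the event then holds with high probability for small learning rates. If it fails because a sample stays alive, or because an entry of $W_1$ stays positive, we may pass to a subsequence and assume that this sample or entry does not depend on $\gamma$.

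\section{Non-convergence for small initializations}\label{sec:deep}

In this section we divide all weights by $s$, so that they are initially standard Gaussian. We write $Z_i=(Z_{ij})_{j\le m}$ for the $i$-th column of the rescaled first layer and put $x_i=\sigma(Z_i)$. A superscript $0$ denotes an initial value, and $z^+=\sigma(z)$, $z^-=\sigma(-z)$.

\subsection{One hidden layer of subexponential width}

\begin{prop}\label{prop:pm}
Let $L=1$, $K=0$, $\log m=o(n)$, and $s\le1/(mn)$. Fix $\delta>0$ and let $y\in\{-1,1\}^n$ satisfy $\sum_iy_i\ge\delta n$. Then, with high probability for small learning rates, all samples with label $-1$ eventually die.
\end{prop}

\begin{proof}
Let $a$ be the rescaled output layer. After a linear change of time, a limit curve satisfies
\[
a_j'=\sum_i\rho_ix_{ij},\qquad Z_{ij}'=\rho_ia_j\chi_{ij},\qquad\rho_i=y_i-s^2\langle a,x_i\rangle,
\]
with $\chi_{ij}\in[0,1]$. Put $M=3\sqrt{\log(mn)}$ and $T=6\sqrt{M/(\delta n)}$. With probability $1-o(1)$ all initial weights are at most $M$ in absolute value, and $\sum_iy_ix_{ij}^0\ge\delta n/3$ and $\sum_ix_{ij}^0\le n$ for all $j$.

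While all $|\rho_i|\le2$, the logarithmic derivative of $a_j^2+\sum_ix_{ij}^2$ is at most $4\sqrt n$. Hence, on $[0,T]$,
\[
|\rho_i-y_i|\le s^2m(n+1)M^2e^{4\sqrt nT}=o(1).
\]
Let $\varpi_j(t)=\int_0^ta_j^-$. The activation $x_{ij}$ has lost at most $2\varpi_j$ if $y_i=1$ and gained at most $2\varpi_j$ if $y_i=-1$. So $a_j'\ge\delta n/4$ as long as $\varpi_j\le\delta/50$. This inequality in turn gives $\varpi_j\le2M^2/(\delta n)=o(1)$, so it holds on all of $[0,T]$. It follows that $\int_0^Ta_j\ge\delta nT^2/8-MT\ge4M$.

Suppose that $y_i=-1$ and that the entry $Z_{ij}$ of the iterates stays positive along a sequence $\gamma\to0$. Then the limit curve has $\chi_{ij}=1$ and
\[
0\le Z_{ij}(T)\le M-2M+o(1),
\]
which is impossible. Lemma~\ref{lem:dead} completes the proof.
\end{proof}

\subsection{Rescaled dynamics of deep networks}

For the rest of this section we work under the assumptions of Theorem~\ref{thm:deep}. Let $I_-$ and $I_+$ be the sets of samples with negative and positive labels, and put
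\[
\varepsilon=n^{-1/4},\qquad\eta=n^{-1/12}.
\]
In this section the symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide factors $C'(m\log n)^C$, where $C$ depends only on $L$, and $C'$ only on $L$ and $K$. Only finitely many exponents $C$ occur, and none of them depends on $c$. We choose $c$ so small that $\eta$ times any of these factors tends to zero, and we take $n$ large.

Let $\vartheta=(W_2,\dots,W_{L+1})$ now denote the rescaled shared layers, and let $R=|\vartheta|$. Let $F_\vartheta(x)$ be their output on the activation vector $x$, so that $f_i=s^{L+1}F_\vartheta(x_i)$. Let $h_i^l$ be the rescaled activation vector of sample $i$ in hidden layer $l$, so that $h_i^1=x_i$. Define
\[
\bar h^l=\frac1n\sum_{i\in I_+}h_i^l,\qquad
\cN=\frac1n\sum_{i\in I_+}F_\vartheta(x_i)=W_{L+1}\bar h^L.
\]

\begin{lemma}\label{lem:init}
With probability $1-o(1)$ the following holds at initialization.
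\begin{enumerate}[(i)]
\item $\max_{i,j}|Z_{ij}|\le\log n$, $\frac1n\sum_i|x_i|\le\sqrt m$, $\max_{l\ge2}\|W_l\|\le3\sqrt m$, and $|W_{L+1}|\ge\sqrt m/2$.
\item For all $j,j'$ at least $n/50$ samples $i\in I_+$ satisfy $\min\{Z_{ij},Z_{ij'}\}\ge1$.
\item $|\bar h^L|\ge3^{-L}m^{L/2}$ and $|\cN|\le m^{1/4}|\bar h^L|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) consists of standard Gaussian estimates. Hoeffding's inequality and a union bound give (ii) and $|\bar h^1|\ge\sqrt m/3$. Since $\sigma$ is sublinear, $\bar h^l\ge\sigma(W_l\bar h^{l-1})$ entrywise. As $W_l$ is independent of $\bar h^{l-1}$ and $m\to\infty$, the right-hand side has norm at least $\sqrt m\,|\bar h^{l-1}|/3$ with probability $1-o(1)$. Finally, given $\bar h^L$, the variable $\cN$ is a centered Gaussian with variance $|\bar h^L|^2$.
\end{proof}

Fix such an initial value and a limit curve. Let $t_*$ be the supremum of the times up to which
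\begin{equation}\label{region}
1\le R\le n^{5/12}\qquad\text{and}\qquad\max_i|x_i|\le2\sqrt m\log n.
\end{equation}
All estimates below refer to times before $t_*$. There the curve is bounded, $|Z_i|\lesssim1$, and $sR\le\eta$. Consequently
\begin{equation}\label{small}
|f_i|\lesssim n^{-1/2}\qquad\text{and}\qquad\Lambda_{i,p}\lesssim\eta.
\end{equation}

Put $\rho_i=(y_i-f_i)/\varepsilon$ and rescale time by the factor $2\varepsilon s^{L-1}$. Write $G_i^\vartheta$ and $G_i^Z$ for the components of $s^{-L}G_i$ that belong to $\vartheta$ and to $Z_i$. They have norms $O(R^{L-1})$ and $O(R^L)$. We have $\rho_i=1+O(\eta)$ on $I_+$, and $\frac1n\sum_{i\in I_-}|\rho_i|\lesssim n^{-1/3}/\varepsilon=\eta$. Lemma~\ref{lem:limit} therefore gives
\begin{equation}\label{dyn}
\vartheta'=\g+O(\eta R^{L-1}),\qquad
Z_i'=\frac{\rho_i}{n}\bigl(G_i^Z+O(\eta R^L)\bigr),\qquad
\text{where}\quad\g=\frac1n\sum_{i\in I_+}G_i^\vartheta.
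\end{equation}
By \eqref{euler}, $\langle\g,\vartheta\rangle=L\cN$. In \eqref{chain}, the motion of the first layer contributes $O(R^{2L}/n)=O(\eta^2R^{2L-2})$ to $\cN'$. Hence
\begin{equation}\label{NR}
\cN'=|\g|^2+O(\eta R^{2L-2}),\qquad RR'=L\cN+O(\eta R^L).
\end{equation}

\subsection{Growth of the shared layers}

\begin{lemma}\label{lem:growth}
There exists $t_1<t_*$ with $R(t_1)\lesssim1$ such that after $t_1$
\[
\cN\gtrsim R^L,\qquad R^{L-1}\lesssim R'\lesssim R^{L-1},\qquad
|Z_i-Z_i^0|\lesssim\begin{cases}R^2/n,&i\in I_+,\\ R^2/(\varepsilon n),&i\in I_-.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $A=|\bar h^L(0)|$ and let $c_0>0$ be a small constant depending on $L$. Consider the times $t\le\log n$ at which the path of $\vartheta$ has length at most $c_0\sqrt m$. At these times $R\lesssim1$ and $|Z_i-Z_i^0|\lesssim1/(\varepsilon n)$, and \eqref{region} holds strictly.

By Lemma~\ref{lem:init}(i) and the Lipschitz continuity of $\sigma$, the vector $\bar h^L$ has changed by at most $C_Lc_0m^{L/2}+o(1)$, where $C_L$ depends only on $L$. This is at most $A/2$ if $c_0$ is small. Since $\bar h^L$ is the last block of $\g$, we obtain $|\g|\ge A/2$. By \eqref{dyn} and \eqref{NR},
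\[
|\vartheta'|\ge A/4\qquad\text{and}\qquad\cN'\ge A|\vartheta'|/8.
\]
The length $c_0\sqrt m$ is therefore reached at a time $t_1<\log n$, and
\[
\cN(t_1)\ge(c_0\sqrt m/8-m^{1/4})A\ge1.
\]

Let $\nu=\cN/R^L$. Then $\nu(t_1)\gtrsim1$ and $|\nu|\lesssim1$. From \eqref{NR} and $|\g|\ge L|\cN|/R$ we get
\[
\nu'\ge-O(\eta)R^{L-2},\qquad(\log R)'=(L\nu+O(\eta))R^{L-2}.
\]
As long as $\nu\ge\nu(t_1)/2$, the function $R$ increases and $d\nu/d\log R\ge-O(\eta)$. Since $\log R\le\log n$, the function $\nu$ never falls to $\nu(t_1)/2$. This proves the first two assertions. The third follows by integrating $|dZ_i/dR|\lesssim|\rho_i|R/n$.
\end{proof}

\subsection{Positivity of the shared layers}

The negative part of a layer is driven only by the negative parts of the layers above it and by the error in \eqref{dyn}. This triangular structure keeps all negative parts small.

\begin{lemma}\label{lem:nonneg}
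When $R\ge1/\eta$ we have $|W_l^-|\lesssim\eta R$ and $|(W_l')^-|\lesssim\eta R^{L-1}$ for $2\le l\le L+1$.
\end{lemma}

\begin{proof}
Put $N_l=|W_l^-|$. The $W_l$-component of $G_i^\vartheta$ equals $\delta_i^l(h_i^{l-1})^\top$. Here $\delta_i^{L+1}=1$, and for $l\le L$ the vector $\delta_i^l$ is a convex combination of products
\begin{equation}\label{backprop}
D_lW_{l+1}^\top D_{l+1}\cdots D_LW_{L+1}^\top
\end{equation}
with diagonal matrices $D_j$ whose entries lie in $\{0,1\}$. Replacing each $W_j$ by $W_j^+$ makes such a product nonnegative and changes it by at most $R^{L-l}\sum_{j>l}N_j$. Since $h_i^{l-1}\ge0$ and $|h_i^{l-1}|\lesssim R^{l-2}$, it follows that
\begin{equation}\label{neg}
N_l'\le|(W_l')^-|\lesssim R^{L-2}\sum_{j>l}N_j+\eta R^{L-1}.
\end{equation}
By Lemma~\ref{lem:growth}, after $t_1$ we have $dN_l/dR\lesssim\eta+R^{-1}\sum_{j>l}N_j$, and $N_l(t_1)\lesssim1$. Downward induction on $l$, together with $\log R\le\log n$, gives $N_l\lesssim1+\eta R$. Inserting this into \eqref{neg} completes the proof.
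\end{proof}

Approximate nonnegativity is not enough, since a sample could survive on a neuron whose outgoing weights are negligible. The next lemma excludes such neurons.

\begin{lemma}\label{lem:columns}
Let $\lambda=(W_{L+1}\cdots W_2)^\top\in\R^m$. When $R\ge2/\eta$ we have $\min_j\lambda_j\gtrsim R^L$.
\end{lemma}

\begin{proof}
Let $R\ge1/\eta$. A network with nonnegative weights acts linearly on nonnegative inputs. Comparing $\vartheta$ with $\vartheta^+$ and using Lemma~\ref{lem:nonneg} gives
\begin{equation}\label{linear}
\min_j\lambda_j\ge-O(\eta R^L),\qquad
F_\vartheta(x)=\langle\lambda,x\rangle+O(\eta R^L|x|)\quad\text{for all }x\ge0.
\end{equation}

Differentiate the product defining $\lambda$. By Lemma~\ref{lem:nonneg}, all entries of the resulting $L$ terms are at least $-O(\eta R^{2L-2})$. We keep the term containing $W_2'$. With $u=(W_{L+1}\cdots W_3)^\top$, and $u=1$ if $L=1$, we obtain
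\[
\lambda_j'\ge\frac1n\sum_{i\in I_+}\langle u,\delta_i^2\rangle x_{ij}-O(\eta R^{2L-2}).
\]
For nonnegative weights, \eqref{backprop} shows that $0\le\delta_i^2\le u$ entrywise. Comparing with $\vartheta^+$ again, with the same matrices $D_j$, therefore gives $\langle u,\delta_i^2\rangle\ge|\delta_i^2|^2-O(\eta R^{2L-2})$. Thus
\begin{equation}\label{lambda}
\lambda_j'\ge\frac1n\sum_{i\in I_+}|\delta_i^2|^2x_{ij}-O(\eta R^{2L-2}).
\end{equation}

Since $\cN\gtrsim R^L$, \eqref{linear} shows that at each time some index $j'$ satisfies $\lambda_{j'}\gtrsim R^L$. Fix $j$. By Lemmas~\ref{lem:init}(ii) and \ref{lem:growth}, at least $n/50$ samples $i\in I_+$ have $x_{ij},x_{ij'}\ge1/2$. For these samples, \eqref{euler} and \eqref{linear} give
\[
\langle\delta_i^2,W_2x_i\rangle=F_\vartheta(x_i)\gtrsim R^L,
\]
so $|\delta_i^2|\gtrsim R^{L-1}$. Now \eqref{lambda} yields $\lambda_j'\gtrsim R^{2L-2}$, and hence $d\lambda_j/dR\gtrsim R^{L-1}$. Integrating from $R=1/\eta$ and using the first bound in \eqref{linear} proves the lemma.
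\end{proof}

\subsection{Non-convergence for deep networks}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Lemma~\ref{lem:columns} and \eqref{linear}, when $R\ge n^{1/4}$ we have
\begin{equation}\label{positive}
F_\vartheta(x)\gtrsim R^L|x|\qquad\text{for all }x\ge0.
\end{equation}

We first identify $t_*$. By Lemma~\ref{lem:growth}, the vectors $Z_i$ with $i\in I_+$ move by $o(1)$. So do those with $i\in I_-$ while $R\le n^{1/4}$. Afterwards, for $i\in I_-$, \eqref{euler}, \eqref{dyn}, and \eqref{positive} give
\[
\tfrac12(|x_i|^2)'=\frac{\rho_i}n\bigl(F_\vartheta(x_i)+O(\eta R^L|x_i|)\bigr)\le0.
\]
The bound on $|x_i|$ in \eqref{region} is thus never attained. Since $R'\gtrsim R^{L-1}$, we conclude that $t_*<\infty$ and $R(t_*)=n^{5/12}$.

Let $J$ be the time interval on which $n^{1/4}\le R\le n^{5/12}$. By uniform convergence, for small $\gamma$ the iterates also satisfy $|W_l^-|\lesssim\eta R$ and $\min_j\lambda_j\gtrsim R^L$ on $J$, and hence \eqref{positive}. Consider such an iterate and a sample $i$ that is alive. Let $\xi$ be the backpropagated gradient of $F_\vartheta(\sigma(Z_i))$ with respect to $Z_i$. By \eqref{backprop} with $l=1$, all entries of $\xi$ are at least $-O(\eta R^L)$. Moreover, $\langle\xi,x_i\rangle=F_\vartheta(x_i)\gtrsim R^L|x_i|$ and $x_i\ne0$, so $\max_j\xi_j\gtrsim R^L$. Therefore
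\[
\textstyle\sum_j\xi_j\gtrsim R^L.
\]

Suppose that some $i\in I_-$ is still alive at time $t_*$ along a sequence $\gamma\to0$. By Lemma~\ref{lem:dead} it is alive throughout $J$. Lemma~\ref{lem:limit}(ii) then gives $\sum_j(G_i^Z)_j\gtrsim R^L$ on $J$. Since $\rho_i\le-1/(2\varepsilon)$, \eqref{dyn} and Lemma~\ref{lem:growth} show that the decrease of $\sum_jZ_{ij}$ over $J$ is
\[
\gtrsim\int_J\frac{R^L}{\varepsilon n}\,dt\ \gtrsim\ \frac{n^{5/6}}{\varepsilon n}=\frac1\eta.
\]
This contradicts $|Z_i|\lesssim1$.

Hence, for small $\gamma$, all samples in $I_-$ have output zero from time $t_*$ on. By \eqref{small}, their outputs are at most $n^{-1/3}$ in absolute value before that time. At every step the risk is therefore at least $(1-n^{-1/3})^2\,\#I_-/n$. Since $\cL(0)\le(1+n^{-1/6})\,\#I_-/n$, the theorem follows.
\end{proof}

\section{The width threshold at the standard scale}\label{sec:sharp}

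In this section we prove Theorem~\ref{thm:sharp}. Euclidean estimates show that most output weights become positive, but a single negative one could rescue the first sample. To control all of them, we introduce a comparison system that depends Lipschitz continuously on the initialization. Symmetry and Gaussian concentration control each of its coordinates. We then show that the actual output layer is closer to the comparison output layer, in Euclidean norm, than the size of one coordinate.

\subsection{Mathematical description of the dynamics}

Let $L=1$, $K=0$, and $s=m^{-1/4}$. In terms of the original weights, put
\[
Z=W_1^\top/s\in\R^{n\times m},\qquad b=sW_2^\top,\qquad H=\sigma(Z),\qquad r=Hb-y.
\]
Then $r_i=f_i-y_i$, and $(Z^0,\sqrt m\,b^0)$ is a standard Gaussian vector. After a linear change of time, limit curves satisfy
\begin{equation}\label{flow}
b'=-H^\top r,\qquad Z_{ij}'=-m\,r_ib_j\chi_{ij}.
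\end{equation}
Here $\chi_{ij}\in[0,1]$ equals $1$ if $Z_{ij}>0$ and $0$ if $Z_{ij}<0$.

Until Subsection~\ref{sub:upper} we work under the assumptions of Theorem~\ref{thm:sharp}(i), with $n$ large. The letters $C$ and $c$ now denote absolute positive constants. Let $\mu=(2\pi)^{-1/2}$ and $\varsigma^2=\frac12-\mu^2$ be the mean and the variance of $\sigma(Z^0_{ij})$, and put
\[
\ell=\log n,\quad\varepsilon=\ell^{-3},\quad\kappa=\ell^{-5/2},\quad
\zeta=\frac{\varepsilon}{\mu m},\quad\bar b=\zeta\one,\quad
t_0=\frac{160\ell}n,\quad T=\frac{5\sqrt\ell}{\varepsilon}.
\]
For $Q_t^2=1/n+t|\bar b|^2$, the assumption $m\le n\ell^{-7}$ gives
\begin{equation}\label{scales}
Q_{t_0}^2\le C/n,\qquad mQ_T^2\le C\kappa,\qquad\sqrt n\,|\bar b|\ge\sqrt\ell.
\end{equation}

Let $\cG$ be the set of initial values such that $|b^0|\le2$, $\max_{i,j}|Z^0_{ij}|\le3\sqrt\ell$, and
\begin{equation}\label{iso}
\Bigl|\,\bigl|(H^0-\mu\one\one^\top)v+u\one\bigr|^2-n(\varsigma^2|v|^2+u^2)\Bigr|
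\le\frac n\ell(\varsigma^2|v|^2+u^2)\quad\text{for all }v\in\R^m,\ u\in\R.
\end{equation}
This set is invariant under permutations of the samples and of the neurons.

An $n\times p$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$, where the constants depend only on the sub-Gaussian norm \cite[Theorem~5.39]{Ver}. Applied to the rows $((H^0_i-\mu\one)/\varsigma,1)$ with $t=\sqrt m$, this and standard Gaussian tail bounds show that $\P(\cG)\to1$.

\subsection{Estimates for the output layer}

Given an initial value in $\cG$, we call a continuous matrix path $H$ \emph{admissible} if $\|H(t)-H^0\|\le\sqrt n/\ell$ for all $t$. For every admissible path on $[0,T]$, or on an initial subinterval, we define $b$, $r$, and $U=U[H]$ by
\begin{equation}\label{driven}
b'=-H^\top r,\qquad r=Hb-y,\qquad b(0)=b^0,\qquad U(t)=-m\int_0^trb^\top.
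\end{equation}
In this subsection and the next, $y$ may also be replaced by the constant label vector $\varepsilon\one$.

\begin{lemma}\label{lem:apriori}
For every admissible path, the function $q=|b|^2+|r|^2/n$ satisfies
\begin{equation}\label{q}
\int_0^tq\le CQ_t^2,\qquad m\int_0^t|r|\,|b|\le C\kappa\sqrt n.
\end{equation}
Moreover, for $t\ge t_0$,
\begin{equation}\label{qlate}
|b(t)-\bar b|^2\le C|\bar b|^2/\ell,\qquad\int_0^te^{-n(t-u)/16}q(u)\,du\le C|\bar b|^2/n.
\end{equation}
\end{lemma}

\begin{proof}
Admissibility implies \eqref{iso} with $H$ in place of $H^0$ and $C/\ell$ in place of $1/\ell$. Put $H_c=H-\mu\one\one^\top$. Since $Hv=H_cv+\mu\langle\one,v\rangle\one$, we obtain
\begin{equation}\label{coercive}
|Hv|^2\ge\frac n8\bigl(|v|^2+\langle\one,v\rangle^2\bigr).
\end{equation}
Polarization gives
\[
\bigl|\langle Hv,H_c\bar b\rangle-n\varsigma^2\langle v,\bar b\rangle\bigr|\le C\ell^{-1}|Hv|\sqrt n\,|\bar b|,
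\]
and \eqref{coercive} gives $n|\langle v,\bar b\rangle|\le Cm^{-1/2}|Hv|\sqrt n\,|\bar b|$. Now $H\bar b-y=H_c\bar b+(\varepsilon\one-y)$, and the last vector has norm at most $2$. By \eqref{scales},
\[
|H\bar b-y|\le C\sqrt n\,|\bar b|,\qquad
|\langle Hv,H\bar b-y\rangle|\le C\ell^{-1/2}|Hv|\sqrt n\,|\bar b|.
\]
For $v=b-\bar b$ it follows that
\[
(|v|^2)'\le-|Hv|^2+Cn|\bar b|^2/\ell,\qquad q\le C\bigl(|Hv|^2/n+|\bar b|^2\bigr).
\]
Integration gives the first bound in \eqref{q}. The second follows from $|r||b|\le\sqrt n\,q$ and \eqref{scales}.

Next use $|Hv|^2\ge\frac12|Hv|^2+\frac n{16}|v|^2$ and integrate with the weight $e^{-n(t-u)/16}$. For $t\ge t_0$ this gives
\[
|v(t)|^2+\frac12\int_0^te^{-n(t-u)/16}|Hv|^2\,du\le Cn^{-10}+C|\bar b|^2/\ell,
\]
which proves \eqref{qlate}.
\end{proof}

\begin{lemma}\label{lem:stable}
Consider two admissible paths, possibly belonging to different initial values in $\cG$ and different label vectors. Denote differences by $\delta$, and put
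\[
\Delta=\sup_{u\le t}\|\delta H(u)\|,\qquad D=|\delta b^0|+\Delta Q_t+\sqrt t\,|\delta y|.
\]
Then
\begin{equation}\label{stable}
\int_0^t\bigl(|\delta r|^2+n|\delta b|^2\bigr)\le CD^2,\qquad
m\int_0^t|\delta(rb^\top)|\le CmQ_tD.
\end{equation}
If $\delta y=0$ and $t\ge t_0$, then
\begin{equation}\label{stablelate}
|\delta b(t)|\le n^{-5}|\delta b^0|+C\Delta\zeta\sqrt{m/n}.
\end{equation}
\end{lemma}

\begin{proof}
Mark the second system with a hat. We have
\[
\delta b'=-H^\top\delta r-\delta H^\top\hat r,\qquad\delta r=H\delta b+\delta H\,\hat b-\delta y.
\]
By \eqref{coercive} and Young's inequality,
\[
(|\delta b|^2)'\le-|H\delta b|^2+C\bigl(\Delta^2\hat q+|\delta y|^2\bigr).
\]
Integration, \eqref{q}, and \eqref{coercive} give the first bound in \eqref{stable}. The second follows from $\delta(rb^\top)=\delta r\,b^\top+\hat r\,\delta b^\top$ and the Cauchy--Schwarz inequality. Integration with the weight $e^{-n(t-u)/16}$, together with \eqref{qlate} and $|\bar b|=\zeta\sqrt m$, gives \eqref{stablelate}.
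\end{proof}

\subsection{A Lipschitz comparison system}

We drop the discontinuous factors $\chi_{ij}$ from \eqref{flow} and consider the equation
\begin{equation}\label{ideal}
H^*=\sigma\bigl(Z^0+U[H^*]\bigr)\qquad\text{on }[0,T].
\end{equation}
For any two matrices we have $\|\sigma(X)-\sigma(Y)\|\le|X-Y|$. By \eqref{q}, the right-hand side of \eqref{ideal} maps admissible paths to admissible paths. By \eqref{stable} and \eqref{scales}, it is a contraction with constant $C\kappa$ for the norm $\sup_t\|\cdot\|$. Hence \eqref{ideal} has a unique admissible solution. We denote the associated functions in \eqref{driven} by $b^*$, $r^*$, $U^*$, and we put
\[
A^*_{ij}(t)=m\int_0^t|r_i^*b_j^*|.
\]

\begin{prop}\label{prop:ideal}
There exists an absolute constant $C_0\ge1$ such that, for $\alpha=C_0\sqrt{\kappa\ell/m}$, the following holds with probability $1-o(1)$:
\[
\min_j\min_{t\in[t_0,T]}b_j^*(t)\ge\tfrac23\zeta,\qquad
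\max_{i\ge2,\,j}A_{ij}^*(T)\le\alpha,\qquad\max_jA^*_{1j}(t_0)\le\alpha.
\]
\end{prop}

\begin{proof}
Take two initial values in $\cG$ whose Gaussian vectors $(Z^0,\sqrt m\,b^0)$ are at distance $d$, and use the same labels for both. By \eqref{ideal}, \eqref{stable}, and \eqref{scales},
\[
\Delta\le d+C\sqrt\kappa\,d+C\kappa\Delta.
\]
So $\Delta\le Cd$ and $D\le Cd/\sqrt m$. By Lemma~\ref{lem:stable}, the following functions of the Gaussian vector are Lipschitz on $\cG$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Function & Lipschitz constant & Level $a$\\\hline
$|b_j^*(t)-\zeta|$ for $t\in[t_0,T]$ & $C\zeta\sqrt{m/n}$ & $\zeta/8$\\
$|b_j^*|_{L^2[0,T]}$ & $C/\sqrt{mn}$ & $C\sqrt\kappa/m$\\
$|r_i^*|_{L^2[0,T]}$ for $i\ge2$ & $C/\sqrt m$ & $C\sqrt{\kappa/m}$
\end{tabular}
\end{center}

Each of these functions $\phi$ satisfies $\P(\cG\cap\{\phi\le a\})\ge1/2$ at the level shown. To see this, note that by uniqueness the comparison system is equivariant under permutations of the neurons and of the samples $2,\dots,n$. On $\cG$, the law of $\phi$ is therefore independent of $j$ or $i$. By Lemma~\ref{lem:apriori}, the sums of $\phi^2$ over the index are at most $Cm\zeta^2/\ell$, $C\kappa/m$, and $Cn\kappa/m$, respectively. The claim now follows from Markov's inequality.

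The Gaussian isoperimetric inequality \cite{Led} implies that the points at distance more than $u$ from a set of probability at least $1/2$ have probability at most $e^{-u^2/2}$. Thus
\[
\P\bigl(\cG\cap\{\phi>a+u\operatorname{Lip}(\phi)\}\bigr)\le e^{-u^2/2}.
\]
The first line of the table shows that $|b^*_j(t)-\zeta|\le\zeta/4$ on $\cG$, outside a set of probability $e^{-cn/m}\le e^{-c\ell^7}$. Since $|(b^*)'|\le n^3$ on $[t_0,T]$ and $\zeta\ge1/n$, a union bound over $j$ and over a time grid of mesh $n^{-5}$ proves the first assertion.

The other two lines, with $u=2\sqrt\ell$, show that with probability $1-o(1)$
\begin{equation}\label{coords}
\max_j|b_j^*|_{L^2[0,T]}\le C\sqrt\kappa/m,\qquad
\max_{i\ge2}|r_i^*|_{L^2[0,T]}\le C\sqrt{\ell/m}.
\end{equation}
The Cauchy--Schwarz inequality gives the second assertion.

For the labels $\varepsilon\one$ all samples are exchangeable, so the second bound in \eqref{coords} then also holds for $i=1$. Compare the systems with labels $y$ and $\varepsilon\one$ on $[0,t_0]$, for the same initial value. By \eqref{ideal} and \eqref{stable}, $\Delta\le CmQ_{t_0}D$, and hence $D\le C\kappa D+2\sqrt{t_0}$. Thus
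\[
|\delta r|_{L^2[0,t_0]}\le C\sqrt{t_0}\le C\sqrt{\ell/m}.
\]
It follows that $|r_1^*|_{L^2[0,t_0]}\le C\sqrt{\ell/m}$ for the labels $y$ as well. This proves the third assertion.
\end{proof}

\subsection{Non-convergence below the threshold}

Let $S$ be the matrix with entries $S_{ij}=\one\{|Z_{ij}^0|\le2\alpha\}$. Since $m\ge\ell^4$, we have $\alpha m\ge\ell^{5/4}$. By Chernoff's inequality, with probability $1-o(1)$ all row sums of $S$ are at most $4\alpha m$ and all column sums are at most $4\alpha n$. The Schur test then gives
\begin{equation}\label{flips}
\alpha\|S\|\le4\alpha^2\sqrt{mn}\le C\ell^{-3/2}\sqrt{n/m}.
\end{equation}

\begin{prop}\label{prop:true}
Fix an initial value in $\cG$ for which \eqref{flips} and the conclusions of Proposition~\ref{prop:ideal} hold. Then every limit curve exists on $[0,T]$ and satisfies
\[
\min_j\min_{t\in[t_0,T]}b_j(t)\ge\zeta/2,\qquad\max_jZ_{1j}(t_0)\le3\sqrt\ell+2.
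\]
\end{prop}

\begin{proof}
While $H=\sigma(Z)$ is admissible, \eqref{flow} and \eqref{q} give $|Z-Z^0|\le C\kappa\sqrt n<\sqrt n/\ell$, and $b$ stays bounded. Hence the curve exists, and $H$ is admissible, on all of $[0,T]$. Put $A_{ij}(t)=m\int_0^t|r_ib_j|$ and $E=H-\sigma(Z^0+U)$.

Let $\tau\in[t_0,T]$ be such that $b\ge0$ entrywise on $(t_0,\tau]$. This condition is empty for $\tau=t_0$. Put $\Delta=\sup_{t\le\tau}\|H-H^*\|$. By \eqref{stable}, for $t\le\tau$,
\begin{equation}\label{AU}
|A(t)-A^*(t)|+|U(t)-U^*(t)|\le CmQ_t^2\Delta\le C\kappa\Delta.
\end{equation}

We first bound the rows $i\ge2$ of $E$. We always have
\[
|E_{ij}|\le|Z_{ij}-Z^0_{ij}-U_{ij}|\le A_{ij}.
\]
If $|Z^0_{ij}|>A_{ij}(t)$, then $Z_{ij}$ and $Z^0_{ij}+U_{ij}$ keep their initial sign up to time $t$, and they coincide if this sign is positive. In that case $E_{ij}(t)=0$. We also know that $A^*_{ij}\le\alpha$. Distinguishing the cases $A_{ij}\le2\alpha$ and $A_{ij}>2\alpha$, we conclude that
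\[
|E_{ij}|\le2\alpha S_{ij}+2|A_{ij}-A^*_{ij}|\qquad(i\ge2).
\]

Now consider the first row. For $t\le t_0$ we have $|E_{1j}(t)|\le A_{1j}(t_0)$. On $(t_0,\tau]$ we have $b\ge0$, and hence $r_1\ge1$. So $Z_{1j}$ is non-increasing there, and its derivative equals $U_{1j}'$ while it is positive. Consequently
\[
H_{1j}(t)=\sigma\bigl(Z_{1j}(t_0)+U_{1j}(t)-U_{1j}(t_0)\bigr),
\]
and the bound $|E_{1j}(t)|\le A_{1j}(t_0)$ persists. By Proposition~\ref{prop:ideal} and \eqref{AU}, the first row of $E$ has norm at most $\alpha\sqrt m+C\kappa\Delta\le1+C\kappa\Delta$.

If the absolute values of the entries of one matrix are bounded by the entries of another, then the same inequality holds for their operator norms. Combining the preceding bounds with $\|H-H^*\|\le\|E\|+|U-U^*|$ gives
\[
\Delta\le2\alpha\|S\|+1+C\kappa\Delta.
\]
By \eqref{flips}, $\Delta\le C\ell^{-3/2}\sqrt{n/m}$. Then \eqref{stablelate} shows that
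\[
|b(t)-b^*(t)|\le C\ell^{-3/2}\zeta\qquad\text{for }t\in[t_0,\tau].
\]
In particular, $\min_jb_j\ge\zeta/2$ on $[t_0,\tau]$. By continuity, the largest possible $\tau$ is $T$.

Finally, \eqref{AU} and \eqref{scales} give $A_{1j}(t_0)\le\alpha+C(m/n)\Delta\le2$. This proves the bound on $Z_{1j}(t_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Fix an initial value as in Proposition~\ref{prop:true}. Suppose that some entry $Z_{1j}$ of the iterates stays positive along a sequence $\gamma\to0$. Then the limit curve has $\chi_{1j}=1$ and $Z_{1j}(T)\ge0$. On $[t_0,T]$ we have $r_1\ge1$ and $b_j\ge\zeta/2$, so $Z_{1j}'\le-m\zeta/2\le-\varepsilon$. Therefore
\[
Z_{1j}(T)\le3\sqrt\ell+2-\varepsilon(T-t_0)<0,
\]
a contradiction. For all small $\gamma$, every entry $Z_{1j}$ thus becomes non-positive. By Lemma~\ref{lem:dead}, the first sample is dead from some step on.
\end{proof}

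\subsection{Convergence above the threshold}\label{sub:upper}

The following proof is the usual neural tangent argument \cite{DZPS,OS}, which is short for orthonormal inputs.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
We have $\mathbb E|r^0|^2\le2n=o(m)$. Hence, with probability $1-o(1)$, we have $|r^0|=o(\sqrt m)$ and $|b^0|\le2$, and for each $i$ at least $m/25$ indices $j$ satisfy $Z_{ij}^0\ge1$ and $|b^0_j|\ge m^{-1/2}$.

Consider the compact set on which $|b-b^0|\le1/20$ and $|Z-Z^0|\le\sqrt m/20$. On this set, for each $i$, at least $m/50$ indices $j$ satisfy $Z_{ij}\ge1/2$ and $b_j^2\ge1/(4m)$.

A gradient step is an Euler step for \eqref{flow} with a step size $h$ proportional to $\gamma$. Since $\sigma$ is monotone and $1$-Lipschitz, for small $h$ the new residual is
\[
r^{\rm new}=r-h(HH^\top+mV)r+O(h^2|r|).
\]
Here $V$ is diagonal with entries in $[1/200,|b|^2]$, and the remainder is uniform on the compact set. Thus, for small $h$ and $r\ne0$,
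\[
|r|-|r^{\rm new}|\ge\frac h{2|r|}\Bigl(|H^\top r|^2+\frac m{200}|r|^2\Bigr)
\ge ch\max\bigl\{\sqrt m\,|H^\top r|,\ m|r|\bigr\}.
\]
The step changes $b$ by $h|H^\top r|$ and $Z$ by at most $3hm|r|$. Summing over the steps bounds the path lengths of $b$ and $Z$ by $C|r^0|/\sqrt m=o(1)$ and $C|r^0|=o(\sqrt m)$. By induction the iterates never leave the compact set. They therefore converge, and $|r|$ decays geometrically.
\end{proof}

\end{document}
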